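# Optimal Policies from a Near-Linear Number of Safe Deployments

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy search often assumes that the true return of the baseline policy is known. Once a safe policy is deployed, it becomes the baseline, and its return becomes known too. We ask how many such numbers are needed to reach an *exactly optimal* policy when nothing else is observed. For a fixed discount factor, the answer is the number $n$ of state-action pairs, up to logarithmic factors. Provided that one strict improvement can be certified, we give a polynomial-time algorithm that uses $O(n\log^2 n/(1-\gamma)^2)$ deployments in expectation, each guaranteed to improve on its predecessor. This bound depends neither on the simulator's error nor on the gaps between actions. With a polynomially accurate simulator, $O(n)$ deployments suffice. We also show that $\Omega(n)$ are necessary, however small the error is.

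## 1 Introduction

An organization that controls a system with a reasonable strategy will rarely replace it without a guarantee. Chow, Petrik and Ghavamzadeh [1] provide such guarantees from a simulator, a bound on its error, and the true return of the current strategy. Their policies are *safe*, meaning no worse than this baseline. They may still fall short of the optimum by an amount proportional to the simulator's error.

Our focus is on the last of these inputs. If running a strategy reveals its return, then every deployment supplies one new number about the true system. We call this number a *report*. When only an aggregate such as revenue is recorded, it is all that we learn. Can a sequence of safe deployments remove the effect of the simulator's error entirely, and how long must it be?

We assume that 1) the system is a finite discounted Markov decision process (MDP) that can start in any state; 2) we have a simulator and an error function; 3) these certify one strict improvement over the baseline; and 4) a deployment reveals only its expected return. Sections 3.1 and 3.2 present two algorithms, and Section 4 compares them with a lower bound. Table 1 summarizes the results.

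| Method | Simulator error | Reports |
|---|---|---|
| Identifying the return function, via [7] | any | $O(Sn)$ |
| Policy iteration, via [9] | any | $O(n^2H\log(1+H))$ |
| Sampled advantages (Theorem 1) | any | $O(nH^2\log^2 n)$ |
| Sparse gaps (Theorem 2) | inverse polynomial | $O(n)$ |
| Lower bound (Theorem 3) | arbitrarily small | $\Omega(n)$ |

*Table 1: Reports needed for an exactly optimal policy, with $S$ states, $n$ state-action pairs and $H=1/(1-\gamma)$.*

Later work on safe improvement [2, 3] also makes one decision from a fixed batch of data. Methods that correct an inaccurate model by real trials [4], or learn from aggregate rewards [5], observe trajectories. The closest feedback model is that of [6], which studies regret when each episode reveals only its random total reward. Discarding actions one scale at a time underlies strongly polynomial algorithms for known MDPs [8, 9, 10]. We show that all the scales together can be resolved with about as many numbers as one step of policy iteration reads.

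## 2 Preliminaries

Consider an MDP $\langle\mathcal X,\mathcal A,r,P,p_0,\gamma\rangle$ with $|\mathcal A|\ge2$, $|r|\le R_{\max}$ and $\gamma\in(0,1)$. Let $n=|\mathcal X||\mathcal A|$ and $H=1/(1-\gamma)$. Only the true transition function $P^\star$ is unknown. We write $\rho(\pi,P)$ for the expected discounted return, and $\Phi(\pi)=\max_{\pi'}\rho(\pi',P^\star)-\rho(\pi,P^\star)$ for the performance loss.

We are given a simulator $\widehat P$, an error function $e$, a stationary baseline $\pi_B$, and its return $\rho_B$. The models consistent with these form the set
$$\mathcal U_B=\big\{P:\ \|P(\cdot|x,a)-\widehat P(\cdot|x,a)\|_1\le e(x,a)\ \ \forall x,a,\quad \rho(\pi_B,P)=\rho_B\big\}.$$

**Assumption 1.** $P^\star\in\mathcal U_B$, and $\mu:=\min_xp_0(x)>0$.

A *Markov* policy chooses an action distribution from the current state and time. A *deployment* $D$ is a finite mixture of Markov policies, one of which is drawn at the start of each episode. Its *report* is $\rho(D,P^\star)$. A *procedure* chooses deployments $D_1,D_2,\dots$ as measurable functions of earlier reports and its own randomness, and then returns a stationary policy. With $D_0=\pi_B$, the procedure is *safe* if every run satisfies
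$$\rho(D_j,P)>\rho(D_{j-1},P)\qquad\text{for all }j\ge1\text{ and }P\in\mathcal U_B.$$

**Assumption 2.** We know a deployment $\pi_0$ and a number $\delta>0$ such that $\rho(\pi_0,P)\ge\rho_B+\delta$ for all $P\in\mathcal U_B$.

**Remark.** The reward-adjusted and robust methods of [1] supply $\pi_0$ and $\delta$ whenever they accept a policy. Since $\mathcal U_B$ is compact, such a pair must exist for a safe procedure to take its first step.

One margin can pay for any number of experiments. The idea is familiar from conservative exploration [11].

**Lemma 1.** *Under Assumptions 1 and 2, after one initial report, a safe procedure can obtain the true return of any adaptively chosen Markov policy at the cost of one report.* **(Appendix A.1)**

We call such an evaluation a *trial*. For stationary $\pi$, let $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ be its value, action-value and advantage functions in the true MDP. Changing only the first action gives access to $A^\pi$, much as in [12].

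**Lemma 2.** *For any stationary $\pi$ and any $f\in\mathbb R^n$, two trials determine $f^\top A^\pi$.* **(Appendix A.1)**

We call this a *probe* of $\pi$ in direction $f$. With $n$ probes we can *verify* $\pi$, that is, test the optimality condition $A^\pi\le0$.

Finally, let $g(x,a)=V^\star(x)-Q^\star(x,a)\ge0$ be the *gap* of a pair. Setting $u=V^\star-V^\pi\ge0$, we have
$$A^\pi(x,a)=u(x)-q(x,a),\qquad q(x,a):=g(x,a)+\gamma\sum_yP^\star(y|x,a)u(y)\ge0.\tag{1}$$

## 3 Computing Optimal Policies from Reports

Two naive approaches set the benchmark. The first identifies the return function. The return is analytic in the policy and in fewer than $n|\mathcal X|$ unknown parameters, and $2d+1$ generic experiments identify an analytic response with $d$ parameters [7]. The second runs policy iteration, which costs $n$ probes per iteration and takes at most $n\lceil H\ln H\rceil$ iterations [9].

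The difficulty in doing better is that the gaps may occupy about $n$ widely separated scales. Moreover, by (1), one wrong action can affect every entry of $A^\pi$, so the advantage vector need not be sparse at any scale.

### 3.1 Solution based on Sampled Advantages

Our first method never reads the whole advantage vector while it searches. It samples one entry with probability proportional to its magnitude.

**Lemma 3.** *Let $\pi$ be stationary, let $C$ be a nonempty set of pairs, and let $z$ be the restriction of $A^\pi$ to $C$. A routine $\mathrm{Sample}(\pi,C)$ uses at most $4\lceil\log_2n\rceil+1$ probes and returns a pair $i\in C$ together with $z_i$. If $z\ne0$, it returns $i$ with probability exactly $|z_i|/\|z\|_1$.* **(Appendix A.2)**

Sampling by random rescaling comes from streaming algorithms [13, 14]. Our version combines bisection with a classical property of normalized stable variables [15].

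**Algorithm 1: Solution based on sampled advantages**

Set $\eta=(1-\gamma)/4$, $\lambda=\ln(6n)$ and $T=\lfloor60nH^2\lambda\rfloor+1$.

1. Set $C\leftarrow\mathcal X\times\mathcal A$ and $w\leftarrow\mathbf 1$.
2. Repeat at most $T$ times:
   - Let $\pi(a|x)\propto w(x,a)\,\mathbf 1\{(x,a)\in C\}$.
   - Draw $(i,z_i)\leftarrow\mathrm{Sample}(\pi,C)$. If $z_i=0$, go to Step 3.
   - Set $w_i\leftarrow w_i(1+\eta\,\mathrm{sign}\,z_i)$.
   - If $w_i<\exp(-5H\lambda)$, remove $i$ from $C$.
3. Verify $\pi$. Return it if it is optimal, and otherwise restart at Step 1.

The last remaining action of a state has advantage zero, so it is never removed. We call one pass through Steps 1–3 an *attempt*.

**Theorem 1.** *Under Assumptions 1 and 2, and for any error function, Algorithm 1 is safe and returns only optimal policies of the true MDP. Each attempt succeeds with probability at least $1/2$. The expected number of reports is $O(nH^2\log^2n)$.* **(Appendix A.3)**

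Each probe takes $O(n)$ arithmetic operations and Gaussian draws. For fixed $\gamma$, the theorem improves on identification by a factor of order $|\mathcal X|/\log^2n$. An optimal policy can thus be found and certified from far fewer numbers than the model has parameters.

Multiplicative weights at each state [16] and sampled multiplicative updates [17] are established techniques. The new ingredient is an accounting argument that ignores scale. Divide each iteration's value loss $u(x)$ by that iteration's $\|z\|_1$. We show that these normalized losses sum to $O(H^2\log n)$ at *every* state over the *whole* attempt. This bounds the total number of samples spent on the indirect effects of wrong actions.

Exact reports are needed only for exact optimality. For loss $\varepsilon$, logarithmically many digits suffice, and the number of reports does not depend on $\varepsilon$.

**Proposition 1.** *There is an absolute constant $c$ with the following property. Suppose that each report has an arbitrary error of size at most $\zeta=\varepsilon\mu\delta/(R_{\max}(nH)^c)$. Run Steps 1 and 2 once, stopping if a state loses all its actions. Add a trial of $\pi$ to each iteration, and return the $\pi$ with the largest measured return. Then the deployments are safe, and $\Phi(\pi)\le\varepsilon$ with probability at least $2/5$.* **(Appendix A.4)**

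Algorithm 1 uses the simulator only to obtain $\pi_0$. We next show that an accurate simulator removes both the horizon factor and the logarithms.

### 3.2 Solution based on Sparse Gaps

Define $(\widehat Bv)(x,a)=v(x)-\gamma\sum_y\widehat P(y|x,a)v(y)$. By (1), $A^\pi\approx\widehat Bu-g$. A probe orthogonal to the range of $\widehat B$ therefore measures the gaps almost directly. As in compressed sensing [18], the largest gaps can then be recovered at a cost that depends on how many there are.

For a set $C$ containing a pair at every state, let
$$\mathcal G_C=\big\{h\in\mathbb R^C:\ \min\nolimits_{a:(x,a)\in C}h(x,a)=0\ \ \forall x\big\}.$$
Let $\Pi_C$ be the orthogonal projection of $\mathbb R^C$ onto the orthogonal complement of $\{(\widehat Bv)|_C:v\in\mathbb R^{\mathcal X}\}$. A *measurement* $(f,y)$ draws $\xi$ uniformly from $[-1,1]^C$, sets $f=\Pi_C\xi$ (zero outside $C$), and probes $y=-f^\top A^\pi$.

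**Algorithm 2: Solution based on sparse gaps**

Set $L=\lceil200nH\rceil$.

1. Set $C\leftarrow\mathcal X\times\mathcal A$.
2. Repeat the following *phase*, going to Step 3 as soon as the attempt has used $64n$ probes:
   - Choose any stationary $\pi$ supported on $C$, and take a measurement $(f_0,y_0)$. If $y_0=0$, go to Step 3.
   - Set $\tau=|y_0|/L^4$. Let $\mathcal H_k$ consist of those $h\in\mathcal G_C$ with entries in $\{0,\tau,\dots,L^6\tau\}$, at most $k$ of them nonzero.
   - For $k=1,2,\dots$, take eight more measurements. Stop when some $h\in\mathcal H_k$ satisfies $|y-f^\top h|\le2n\tau$ for all $8k$ of them.
   - Remove from $C$ every pair with $h_i>L^2\tau$.
3. Verify $\pi$. Return it if it is optimal, and otherwise restart at Step 1.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $\|e\|_\infty\le L^{-7}$. Then Algorithm 2 is safe, returns only optimal policies, and uses at most $133n$ reports in expectation.* **(Appendix A.5)**

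The required accuracy does not depend on the gaps, which may be far too small for the simulator to resolve. We have not optimized its exponent. The saving in reports costs computation, since exhaustive search over $\mathcal H_k$ can take exponential time.

## 4 Comparison with a Lower Bound

Linearly many reports are necessary, even for procedures that ignore safety and may fail.

**Theorem 3.** *Let $|\mathcal X|\ge3$, $|\mathcal A|\ge2$, $\gamma\in(0,1)$ and $0<\bar e\le1-\gamma$. There are a simulator, an error function with $\|e\|_\infty=\bar e$, and a baseline satisfying Assumptions 1 and 2, for which every procedure using at most $J$ reports obeys the following bounds.*

*(i) If it returns an optimal policy with probability at least $2/3$ for every $P^\star\in\mathcal U_B$, then $J\ge n/64-2$.*

*(ii) If it is deterministic, then for some $P^\star\in\mathcal U_B$ its output satisfies*
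$$\Phi(\pi)\ge\frac{\gamma R_{\max}\bar e}{16(1-\gamma)^2}\Big(1-\frac{8J}{n}\Big).$$
**(Appendix A.6)**

By part (i), Algorithm 2 is optimal up to a constant. For fixed $\gamma$, Algorithm 1 is optimal up to a factor $O(\log^2n)$.

With no reports beyond $\rho_B$, the robust method of [1] has loss at most $2\gamma R_{\max}\bar e/(1-\gamma)^2$. By part (ii), a deterministic procedure with $n/16$ further reports improves this guarantee by a factor of at most $64$.

## 5 Conclusion

One certified improvement is enough to start a chain of safe deployments that ends at an exactly optimal policy. For a fixed discount factor, the chain needs $\widetilde\Theta(|\mathcal X||\mathcal A|)$ steps. With a sufficiently accurate simulator, it needs $\Theta(|\mathcal X||\mathcal A|)$.

We do not know whether any dependence on $H$ is necessary for inaccurate simulators, or whether deterministic procedures can match our bounds. It also remains open whether Theorem 1 holds with purely stationary deployments, or without full support of $p_0$.

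## A Proofs

### A.1 Proofs of Lemmas 1 and 2

*Lemma 1.* Let $\pi^{(1)}=\pi_0$, and let $\pi^{(2)},\pi^{(3)},\dots$ be the policies to be evaluated. For $j\ge1$, deploy
$$D_j=\beta_j\pi_B+\alpha_j\pi^{(j)}+(1-\alpha_j-\beta_j)\pi_0,\qquad \beta_j=\frac1{j+1},\quad\alpha_j=\frac{\delta}{5R_{\max}H(j+2)^2}.$$
Any two returns differ by at most $2R_{\max}H$. In particular $\delta\le2R_{\max}H$, so the weights are nonnegative. Put $\beta_0=1$ and $\alpha_0=0$. For every $P\in\mathcal U_B$,
$$\rho(D_j,P)-\rho(D_{j-1},P)\ge(\beta_{j-1}-\beta_j)\delta-2R_{\max}H(\alpha_j+\alpha_{j-1})\ge\frac{\delta}{j(j+1)}-\frac{4\delta}{5(j+1)^2}>0.$$
The first report determines $\rho(\pi_0,P^\star)$. The $j$th then determines $\rho(\pi^{(j)},P^\star)$ by linearity. ∎

*Lemma 2.* Assume $f\ne0$. Write $f=f^+-f^-$ for its positive and negative parts, and let $b=\mu/\|f\|_1$. Define
$$\pi^\pm(a|x)=\Big(1-\frac{b\sum_{a'}f^\pm(x,a')}{p_0(x)}\Big)\pi(a|x)+\frac{bf^\pm(x,a)}{p_0(x)}.$$
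These are probability distributions. Since $\sum_a\pi(a|x)A^\pi(x,a)=0$, following $\pi^\pm$ for one step and $\pi$ afterwards has return
$$\rho(\pi,P^\star)+\sum_{x,a}p_0(x)\pi^\pm(a|x)A^\pi(x,a)=\rho(\pi,P^\star)+b\,(f^\pm)^\top A^\pi.$$
The two returns differ by $bf^\top A^\pi$. ∎

### A.2 Proof of Lemma 3

Draw independent standard Gaussians $Z_i$ for $i\in C$, and put $v(I)=\sum_{i\in I}z_i^2/Z_i^2$. Start with $I=C$, and repeat the following while $|I|>1$.

Split $I$ by a fixed rule into halves $I_1,I_2$ whose sizes differ by at most one. For each half $I_j$, make two probes in directions $(\xi_i/Z_i)_{i\in I_j}$, using fresh standard Gaussians $\xi_i$ each time. Let $Y_j$ be the sum of the two squared answers. Replace $I$ by the half with the larger $Y_j$, breaking ties arbitrarily.

When $I=\{i\}$, probe $z_i$ and return it. The number of probes is as claimed.

Suppose $z\ne0$. Given $Z$, the variables $Y_j$ are independent exponentials with means $2v(I_j)$. Hence $I_j$ is kept with probability $v(I_j)/v(I)$, and $i$ is returned with probability $v(\{i\})/v(C)$.

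The Lévy variable $Z_i^{-2}$ has Laplace transform $\exp(-\sqrt{2\theta})$, so $\mathbb E\exp(-\theta v(\{i\}))=\exp(-|z_i|\sqrt{2\theta})$. Differentiating this identity and using independence gives
$$\mathbb E\frac{v(\{i\})}{v(C)}=\int_0^\infty\mathbb E\big[v(\{i\})\exp(-\theta v(C))\big]d\theta=\int_0^\infty\frac{|z_i|}{\sqrt{2\theta}}\exp\big(-\|z\|_1\sqrt{2\theta}\big)d\theta=\frac{|z_i|}{\|z\|_1}.\qquad∎$$

### A.3 Proof of Theorem 1

Safety follows from Lemma 1, and optimality of the output follows from verification. An attempt uses $O(T\log n)$ reports. It remains to show that it succeeds with probability at least $1/2$.

Let $\pi_t,C_t$ be the policy and active set at the start of iteration $t$. Let $u_t,q_t$ be the corresponding quantities in (1), and put $s_t=\sum_{i\in C_t}|A^{\pi_t}_i|$. Almost surely, an update occurs exactly when $s_t>0$. After $t$ updates define, for $i=(x,a)$,
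$$U(x)=\sum_{k\le t}\frac{u_k(x)}{s_k},\qquad \bar u_i=\sum_{k\le t:\,i\in C_k}\frac{u_k(x)}{s_k},\qquad \bar q_i=\sum_{k\le t:\,i\in C_k}\frac{q_k(i)}{s_k}.$$
A removed pair keeps its last weight, and all quantities are frozen when the loop ends.

**Three supermartingales.** Condition on the past before an update. An active pair $i=(x,a)$ has its weight raised with probability $p^+$ and lowered with probability $p^-$, where $p^\pm=(A_i^{\pi_t})^\pm/s_t$. By (1), there is a number $b\ge0$ such that
$$u_t(x)/s_t=p^++b,\qquad q_t(i)/s_t=p^-+b.$$

First, the expected change of $\sum_iw_i$ is $\eta\sum_{i\in C_t}w_iA_i^{\pi_t}/s_t$. This is zero, because at each state $\pi_t$ is proportional to the active weights.

Second, if $w_i'$ denotes the updated weight, then
$$\mathbb E[w_i'/w_i]=1+\eta(p^+-p^-)\le\exp\Big(\eta\,\frac{u_t(x)-q_t(i)}{s_t}\Big).$$

Third, since $b\ge0$,
$$\mathbb E[w_i/w_i']=1-\frac{\eta p^+}{1+\eta}+\frac{\eta p^-}{1-\eta}\le\exp\Big(-\frac{\eta\,u_t(x)}{(1+\eta)s_t}+\frac{\eta\,q_t(i)}{(1-\eta)s_t}\Big).$$

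Consequently, the three processes
$$\sum_iw_i,\qquad\sum_iw_i\exp\big(\eta(\bar q_i-\bar u_i)\big),\qquad\sum_iw_i^{-1}\exp\Big(\frac{\eta\bar u_i}{1+\eta}-\frac{\eta\bar q_i}{1-\eta}\Big)$$
are nonnegative supermartingales starting at $n$. By the maximal inequality, each ever reaches $6n=\exp(\lambda)$ with probability at most $1/6$. So with probability at least $1/2$, for all pairs and at all times,
$$\ln w_i\le\lambda,\tag{2}$$
$$\eta\bar q_i\le\eta\bar u_i+\lambda-\ln w_i,\tag{3}$$
$$\frac{\eta\bar u_i}{1+\eta}-\frac{\eta\bar q_i}{1-\eta}\le\lambda+\ln w_i.\tag{4}$$
Call such an attempt *good*, and assume from now on that the attempt is good.

**An optimal policy survives.** Fix a deterministic policy $\sigma$ with $g(x,\sigma(x))=0$ for all $x$. Suppose that all its pairs belong to $C_t$, and consider the quantities just after update $t$. For $i=(x,\sigma(x))$, equation (1) gives
$$\bar u_i=U(x),\qquad\bar q_i=\gamma\sum_yP^\star(y|x,\sigma(x))U(y)\le\gamma\|U\|_\infty.$$
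Our choice of $\eta$ ensures that
$$\frac1{1+\eta}-\frac\gamma{1-\eta}=\frac{1-\gamma-\eta(1+\gamma)}{1-\eta^2}\ge\frac1{2H}.$$
Applying (4) and (2) at a state that maximizes $U$, we obtain
$$\eta\|U\|_\infty\le4H\lambda.\tag{5}$$
Now apply (4) to any pair $i$ of $\sigma$. Since $\gamma\le1-\eta$,
$$\ln w_i\ge-\lambda-\frac{\eta\gamma\|U\|_\infty}{1-\eta}\ge-5H\lambda.$$
Thus no pair of $\sigma$ is removed. By induction, $\sigma$ stays active and (5) holds throughout.

**The loop ends in time.** Every pair satisfies $\bar u_i\le\|U\|_\infty$. The removal rule gives $\ln w_i\ge-5H\lambda+\ln(1-\eta)\ge-5H\lambda-1$. Since $\lambda\ge1$, inequalities (3) and (5) yield $\eta\bar q_i\le11H\lambda$. The number $t$ of updates therefore satisfies
$$t=\sum_{k\le t}\sum_{i\in C_k}\frac{|A_i^{\pi_k}|}{s_k}\le\sum_i(\bar u_i+\bar q_i)\le\frac{15nH\lambda}{\eta}=60nH^2\lambda<T.$$
Hence the loop reaches an iteration with $s_t=0$.

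Finally, because $\sigma$ is active, (1) gives $u_t(x)\le s_t+\gamma\|u_t\|_\infty$ for every $x$. In every iteration, then,
$$\Phi(\pi_t)\le\|u_t\|_\infty\le Hs_t.\tag{6}$$
The last policy has $u_t=0$ and passes verification. ∎

### A.4 Proof of Proposition 1

The safety guarantee of Lemma 1 does not depend on which trials are requested.

Let $J=(nH)^{O(1)}$ bound the number of reports. The first report determines $\rho(\pi_0,P^\star)$ within $2\zeta$, so each trial has error at most $\zeta_1=3\zeta/\alpha_J$.

Couple the noisy attempt with an exact one by using the same Gaussians. Only $(nH)^{O(1)}$ of them are needed. So for some $G=(nH)^{O(1)}$, all have modulus in $[1/G,G]$ with probability at least $19/20$. On this event every probe has $\|f\|_1\le nG^2$, and thus error at most $\zeta_2=2nG^2\zeta_1/\mu$.

Consider an iteration of the exact attempt with $s_t\ge\varepsilon/(2H)$. The noisy attempt makes the same update unless one of two *close calls* occurs: some comparison has $|\sqrt{Y_1}-\sqrt{Y_2}|\le3\zeta_2$, or the sampled entry has $|z_i|\le\zeta_2$.

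The second has probability at most $n\zeta_2/s_t$. For the first, condition on $Z$ with $\|Z\|_\infty\le G$, so that $\sqrt{v(C)}\ge s_t/(nG)$. A set $I$ is reached with probability $v(I)/v(C)$. There, one of $\sqrt{Y_1},\sqrt{Y_2}$ is a Rayleigh variable with density at most $1/\sqrt{v(I)}$. Summing over the fewer than $n$ sets that can be split, the probability is at most
$$\sum_{I:\,v(I)>0}\frac{v(I)}{v(C)}\cdot\frac{6\zeta_2}{\sqrt{v(I)}}\le\frac{6n^2G\zeta_2}{s_t}.$$

Over all such iterations, these bounds sum to at most $14Tn^2GH\zeta_2/\varepsilon$. For a large enough constant $c$, this is at most $1/20$, and also $\zeta_1\le\varepsilon/4$.

So with probability at least $1/2-1/10$, the exact attempt is good, and the two attempts have the same policies up to and including the first iteration with $s_t<\varepsilon/(2H)$. By (6), that policy has loss below $\varepsilon/2$. Choosing the largest measured return loses at most a further $2\zeta_1\le\varepsilon/2$. ∎

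### A.5 Proof of Theorem 2

Safety and optimality of the output follow as before. Consider a phase in which $C$ contains every pair of zero gap. Restrict $g$ to $C$, so that $g\in\mathcal G_C$, and let $M=\|g\|_\infty$.

**Measurement error.** Averaging (1) over $\pi$ gives $\|u\|_\infty\le HM$. Also $\|f\|_1\le\sqrt n\|\xi\|_2\le n$ and $f^\top\widehat Bu=0$. Therefore
$$|y-f^\top g|\le n\|e\|_\infty HM\le M/L^6.\tag{7}$$
If $M=0$, then $y_0=0$ and $\pi$ is optimal. Assume from now on that $M>0$.

**Measurements separate gap vectors.** Let $h\in\mathcal G_C$ with $h\ne g$. Write $z=\Pi_C(h-g)=h-g-(\widehat Bv)|_C$ for some $v$.

At a state $x$ maximizing $v$, choose an action with $h(x,a)=0$. Then
$$(1-\gamma)v(x)\le(\widehat Bv)(x,a)=-g(x,a)-z(x,a)\le\|z\|_\infty.$$
At a state minimizing $v$, an action with $g(x,a)=0$ similarly gives $(1-\gamma)v(x)\ge-\|z\|_\infty$. Hence $\|v\|_\infty\le H\|z\|_\infty$, and
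$$\|h-g\|_\infty\le\big(1+(1+\gamma)H\big)\|z\|_\infty=2H\|z\|_\infty.$$
Now $f^\top(h-g)=\xi^\top z$. Conditioning on all coordinates of $\xi$ except one at which $|z|$ is largest, we obtain
$$\Pr\big(|f^\top(h-g)|\le t\big)\le\frac{2Ht}{\|h-g\|_\infty}\qquad(t>0).\tag{8}$$

**One phase.** Apply (8) with $h=0$ and $t=2M/L^2$. Together with (7), it shows that $M/L^2\le|y_0|\le LM$, except with probability at most $1/L$. Condition on such a value of $y_0$, so that
$$M/L^6\le\tau\le M/L^3.$$

Let $k^\circ\ge1$ be the number of pairs in $C$ with $g_i\ge\tau$. The vector $\tau\lfloor g/\tau\rfloor$ belongs to $\mathcal H_{k^\circ}$, and by (7) it fits every measurement within $2n\tau$. The phase thus uses at most $1+8k^\circ\le9k^\circ$ probes.

If $h$ fits a measurement, then $|f^\top(h-g)|\le3n\tau$. When $\|h-g\|_\infty>L^2\tau$, inequality (8) bounds the probability of this by $6nH/L^2\le1/L$. Moreover, $|\mathcal H_k|\le(nL^6+1)^k\le L^{7k}$. The probability of ever accepting such an $h$ is therefore at most $\sum_{k\ge1}L^{7k}L^{-8k}\le2/L$.

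Thus, except with probability $3/L$, the accepted $h$ is within $L^2\tau$ of $g$. In that case every removed pair has a positive gap, and every remaining gap is at most $2L^2\tau\le2M/L$.

**All phases.** A successful phase removes a pair, so at most $n$ are needed to reach $M=0$. All succeed with probability at least $1-3n/L\ge0.985$.

A pair counted in $k^\circ$ has gap in $[M/L^6,M]$. Each phase divides $M$ by at least $L/2$, and $(L/2)^7>L^6$. Hence each pair is counted in at most seven phases, and Step 2 ends within $63n+1\le64n$ probes.

Including verification, any attempt costs at most $130n$ reports. The expected total is at most $1+130n/0.985\le133n$. ∎

### A.6 Proof of Theorem 3

**The instance.** Let $N$ be the largest power of two with $2N+1\le|\mathcal X|$, so that $N\ge|\mathcal X|/4$. The states are the nodes of a complete binary tree with $N$ leaves, and two absorbing states $\oplus$ and $\ominus$. Any remaining states are absorbing with reward zero. Let $p_0$ be uniform.

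Rewards in the tree are zero. At $\ominus$, every action earns $-R_{\max}$. At $\oplus$, action 1 earns $R_{\max}$ and the others earn zero.

At an internal node, action 1 moves to the left child and the others move to the right child. At a leaf $x$, action $a$ stays at $x$ with probability $1-\bar e$. It moves to $\oplus$ or $\ominus$ with respective probabilities $\bar e(1\pm\theta(x,a))/2$.

Fix $\theta(x,1)=0$. The other $K=N(|\mathcal A|-1)\ge n/8$ parameters range over $[-1,1]$. The simulator has $\theta=0$, and $e$ equals $\bar e$ at the leaves and zero elsewhere.

The baseline takes action 2 at $\oplus$ and action 1 elsewhere. Its return does not depend on $\theta$, so all these models belong to $\mathcal U_B$. Correcting its action at $\oplus$ gives Assumption 2 with $\delta=R_{\max}H/|\mathcal X|$.

Under a Markov policy, the probability of using a leaf pair at a given time does not depend on $\theta$. The expected reward after absorption depends only on the absorbing state and the time. Hence *every report is an affine function of $\theta$*.

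A stationary policy has value at most $\kappa\sum_a\pi(a|x)\theta(x,a)$ at a leaf $x$, with equality if it acts optimally at $\oplus$. Here
$$\kappa=\frac{\gamma\bar eR_{\max}H}{1-\gamma+\gamma\bar e}\ge\frac{\gamma\bar eR_{\max}H^2}{2}.$$

**Part (i).** We may assume $J<K$. Let $\phi_1,\dots,\phi_K$ be independent exponentials of mean one, and set $\theta_i=1-\phi_i/\Lambda$. Choose $\Lambda$ so large that all $\theta_i$ are positive with probability at least $0.99$. On that event, an optimal policy started at the root reveals the index of the smallest $\phi_i$.

Extend the affine reports to all $\theta$, and fix the procedure's randomness by averaging. We obtain a deterministic rule that makes $J$ adaptive linear measurements of $\phi$ and outputs an index $I$ with
$$\Pr(\phi_I=\min\nolimits_i\phi_i)\ge0.65.\tag{9}$$
By replacing redundant measurements, we may assume that they are linearly independent.

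Condition on the answers. They define an affine space $E$ of dimension $K-J$, and $\phi$ has density $p\propto\exp(-\sum_i\phi_i)$ on the polyhedron $E\cap\mathbb R_+^K$. Let $m_i$ be the conditional mean of $\phi_i$, and let $\nu_i$ be its conditional marginal density at $0^+$. If $\phi_i$ is constant on $E$, that constant is almost surely positive, and we set $\nu_i=0$. Put $b_i=\nu_im_i$.

Apply the divergence theorem in $E$ to the field $(\phi-m)p(\phi)$, which decays exponentially on the polyhedron. Its divergence is $\big(K-J-\sum_i(\phi_i-m_i)\big)p$, with integral $K-J$. Each facet is cut out by some equation $\phi_i=0$, and the outward flux through it is $m_i\nu_i$. Hence
$$\sum_ib_i\ge K-J.\tag{10}$$

Marginals of log-concave densities are log-concave, and a log-concave density on the line has a nondecreasing hazard rate. Thus $\Pr(\phi_i>t\mid E)\le\exp(-\nu_it)$ for all $t>0$. This implies $b_i\le1$, and also
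$$\Pr(\phi_i\le t\mid E)\ge\frac{\nu_it}{1+\nu_it}\ge\frac{t\,b_i^2}{m_i+t}\ge t(2b_i-m_i-t).$$

Sum over $i\ne I$, use (10) and $b_I\le1$, and take expectations. Since $\mathbb Em_i=1$, the expected number of indices $i\ne I$ with $\phi_i\le t$ is at least $t(K-2J-2-Kt)$. The expected number of all indices with $\phi_i\le t$ is at most $Kt$. Therefore
$$\Pr(\phi_I\le t)\le t(2J+2+Kt).$$

Take $t=2/K$. Then $\Pr(\min_i\phi_i>t)=\exp(-2)<0.14$, so (9) gives $0.65\le0.14+(4J+8)/K$. Hence $J\ge K/8-2\ge n/64-2$.

**Part (ii).** Again assume $J<K$, since otherwise the bound is trivial. Run the procedure on $\theta=0$, and let $\pi$ be its output. The parameters that give the same reports form a linear subspace of dimension at least $K-J$.

Choose an extreme point $\theta$ of the intersection of this subspace with $[-1,1]^K$. At least $K-J$ of its coordinates have modulus one. They involve at least $N(1-J/K)$ leaves.

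The procedure returns $\pi$ in both models $\theta$ and $-\theta$. At each of these leaves, its two value losses sum to at least
$$\kappa\big(\max\nolimits_a\theta(x,a)-\min\nolimits_a\theta(x,a)\big)\ge\kappa,$$
because $\theta(x,1)=0$. Value losses at all other states are nonnegative. So in one of the two models,
$$\Phi(\pi)\ge\frac{\kappa N}{2|\mathcal X|}\Big(1-\frac JK\Big)\ge\frac{\gamma\bar eR_{\max}H^2}{16}\Big(1-\frac{8J}n\Big).\qquad∎$$
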